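# Efficient G-Computation with Highly Adaptive Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the highly adaptive ridge (HAR) gives efficient estimates of longitudinal causal effects with an explicit penalty and no model for the propensity scores. The estimator is a signed average of sequential HAR fits on subsamples. It is efficient if *either* the outcome regressions *or* the inverse propensity weights have bounded sectional variation, with no smoothness required of the others. The same estimator is efficient when the Hölder exponents of the two sum to more than half the dimension. This threshold cannot be lowered for a single treatment time, and to our knowledge it had not been attained for several. When the outcome regressions have bounded sectional variation, one HAR fit per time point suffices.

## 1 Introduction

In causal inference a regression is usually a step toward estimating a single number, such as the mean outcome under a treatment plan. Standard theory gives an efficient estimate when the errors in the outcome regressions and the propensity scores have a product of order $o(n^{-1/2})$. This is a main motivation for the highly adaptive lasso (HAL) [20] and for its kernelized relative, the highly adaptive ridge (HAR) of Schuler et al. [18]. HAR is much cheaper to compute, but its rate is proved in a smaller class, which for continuous covariates excludes jumps.

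Here we show that HAR supports efficient inference on the whole HAL class, and well beyond the reach of the product-rate condition. One estimator, computable in time polynomial in the sample size and the dimension, covers bounded variation of either nuisance, the optimal Hölder threshold, and any fixed number of treatment times. It need not be told which case holds.

We first describe the estimator, then state the results and relate them to earlier work. All proofs are in the appendices.

### 1.1 Notation and Preliminaries

We observe $n$ IID copies of $O=(X_1,A_1,\dots,X_T,A_T,Y)\sim\mathbb P$. The vector $X_t\in[0,1]^{p_t}$ is the covariate history at time $t$ and contains $X_{t-1}$. The indicator $A_t$ is one if the subject has followed the treatment plan through time $t$, so $1=A_0\ge A_1\ge\dots\ge A_T$. Both $T$ and $p=p_T$ are fixed.

With the convention $f_{T+1}(X_{T+1})=Y$, the outcome regressions, propensity scores and weights are
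$$
f_t(x)=\mathbb E[f_{t+1}(X_{t+1})\mid X_t=x,A_t=1],\qquad
\pi_t(x)=\mathbb P\{A_t=1\mid X_t=x,A_{t-1}=1\},\qquad
\alpha_t=\prod_{t'\le t}\pi_{t'}^{-1}.
$$
The target is the g-formula $\psi=\mathbb E f_1(X_1)$. Under sequential ignorability it is the mean outcome had everyone followed the plan. Its efficient influence function in the nonparametric model is $\phi-\psi$ [2, 22], where
$$
\phi(O)=f_1(X_1)+\sum_{t=1}^TA_t\,\alpha_t(X_t)\{f_{t+1}(X_{t+1})-f_t(X_t)\}.
$$

**Assumption 1.** We have $|Y|\le1$. For some $b\ge1$ and every $t$, the measures $\mathbb P\{X_t\in\cdot\,,A_{t-1}=1\}$ and $\mathbb P\{X_t\in\cdot\,,A_t=1\}$ have Lebesgue densities with values in $[1/b,b]$.

This implies positivity, $\pi_t\ge b^{-2}$. The densities need not be continuous.

We write $\mathbb P_n$ for the empirical measure and $\|\cdot\|_q$ for Lebesgue $\mathscr L_q$ norms. Constants $C,c>0$ do not depend on $n$. The notation $x\lesssim y$ means $x\le C(\log n)^Cy$, so it hides logarithmic factors.

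## 2 Method

Set
$$
m=\lceil\sqrt{\log n}\,\rceil,\qquad \varepsilon=e^{2m}/n .
$$
For a set $S$ of $N$ observations, let $S_t=\{i\in S:A_{t,i}=1\}$. The HAR basis at time $t$ has one function for each $i\in S_t$ and each section $s\subseteq\{1,\dots,p_t\}$:
$$
h_{i,s}(x)=\prod_{j\in s}1(X_{t,i,j}\le x_j).
$$
Start from $\hat f_{T+1}(X_{T+1})=Y$. For $t=T,\dots,1$, let $\hat f_t=\sum_{i,s}\beta_{i,s}h_{i,s}$ minimize
$$
\sum_{i\in S_t}\{\hat f_{t+1}(X_{t+1,i})-\hat f_t(X_{t,i})\}^2+(N\varepsilon)^2\|\beta\|_2^2. \tag{1}
$$
The g-computation estimate on $S$ is $\hat\psi(S)=N^{-1}\sum_{i\in S}\hat f_1(X_{1,i})$. On the full sample we call it the *plain* estimator $\hat\psi_n$.

### 2.1 Extrapolation over Subsamples

The penalty in (1) is so small that the fits have $n^{1-o(1)}$ degrees of freedom. This makes the smoothing bias small, but inverting a large random matrix creates a bias of its own. We remove it by extrapolating in the sample size.

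Let $n'$ be the largest multiple of $m!$ that is at most $n$. For each $j=1,\dots,m$, draw sets $S^{j,1},\dots,S^{j,n}$ independently and uniformly among the subsets of size $n'/j$. The *extrapolated* estimator is
$$
\bar\psi_n=\sum_{j=1}^m c_j\,\frac1n\sum_{k=1}^n\hat\psi(S^{j,k}),\qquad c_j=(-1)^{j-1}\binom mj. \tag{2}
$$

### 2.2 Computation and Standard Errors

By [18], problem (1) is kernel ridge regression with kernel
$$
K_t(x,x')=\sum_{i\in S_t}2^{|\{j\,:\,X_{t,i,j}\le x_j\wedge x'_j\}|}.
$$
So $\hat\psi_n$ takes $O(Tn^3p)$ arithmetic operations, and $\bar\psi_n$ repeats this work $mn$ times.

The same kernels give a standard error. On the full sample, let $\mathbf K_t$ and $\mathbf K'_t$ be the matrices of $K_t$ on $S_t\times S_t$ and $S_t\times S_{t-1}$. The weights that $\hat\psi_n$ implicitly places on the responses at time $t$ are $\hat\alpha_t/n$, where
$$
\hat\alpha_0=\mathbf 1,\qquad \hat\alpha_t=\{\mathbf K_t+(n\varepsilon)^2I\}^{-1}\mathbf K'_t\,\hat\alpha_{t-1}. \tag{3}
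$$
Evaluate $\phi$ at each observation with $\hat\alpha_t$ in place of $\alpha_t$ and with $\hat f_t$, clipped to $[-1,1]$, in place of $f_t$. Let $\hat\sigma_n^2$ be the sample variance of these values.

## 3 Theory

### 3.1 Sectional Variation and Mixed Smoothness

A right-continuous function $F$ on $[0,1]^p$ has bounded sectional variation exactly when $F(x)=\int1(u\le x)\,dF(u)$ for a finite signed measure [1]. We write $\mathscr M$ for this class and $\|F\|_{\mathscr M}$ for the total variation of the measure.

Let $\mathcal U$ be the disjoint union of the faces $(0,1]^s$. Each face carries Lebesgue measure, and the empty face has unit mass. For a function $\beta=(\beta_s)$ on $\mathcal U$, put
$$
V\beta(x)=\sum_s\int_{(0,x_s]}\beta_s(u)\,du,\qquad
\mathcal E_q(F,\varepsilon)=\inf_\beta\{\|F-V\beta\|_q+\varepsilon\|\beta\|_q\}.
$$
The functions $V\beta$ with $\beta\in\mathscr L_2$ form the uniform HAR class of [18]. We say that $F$ has *mixed smoothness* $\gamma\in[0,1]$ if $\mathcal E_2(F,\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$.

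**Proposition 1.** *Let $F$ be bounded and measurable on $[0,1]^p$.*

1. *We have $\mathcal E_2(F,\varepsilon)\to0$. In particular, $F$ has mixed smoothness $0$.*
2. *Suppose $F$ is Hölder of order $\theta_j>0$ in each coordinate $j$, uniformly in the other coordinates. Then $F$ has mixed smoothness $\gamma$ whenever $\gamma<1$ and $\gamma\le(\sum_j1/\theta_j)^{-1}$.*
3. *If $F\in\mathscr M$, then $\mathcal E_q(F,\varepsilon)\le C\|F\|_{\mathscr M}\,\varepsilon^{1/q}\log^p(1/\varepsilon)$ for $1\le q\le2$ and $\varepsilon<1/2$.*

### 3.2 Efficiency

Call two bounded functions *compatible* if at least one belongs to $\mathscr M$, or if they have mixed smoothness $\gamma$ and $\gamma'$ with $\gamma+\gamma'>1/2$.

**Theorem 1.** *Suppose Assumption 1 holds and $\alpha_{t'}$ is compatible with $f_t$ whenever $t'\le t$. Then*
$$
\bar\psi_n-\psi=(\mathbb P_n-\mathbb P)\phi+o_{\mathbb P}(n^{-1/2}).
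$$

Proposition 1 turns this into concrete conditions.

**Corollary 1.** *Under Assumption 1, $\bar\psi_n$ is efficient in each of the following cases.*

1. *Every $f_t$ is in $\mathscr M$.*
2. *Every $\alpha_t$ is in $\mathscr M$.*
3. *For some $t_0$, $\alpha_t\in\mathscr M$ for $t\le t_0$ and $f_t\in\mathscr M$ for $t>t_0$.*
4. *Every $f_t$ is Hölder of order $\theta>0$, every $\pi_t$ is Hölder of order $\theta'>0$, and $\theta+\theta'>p/2$.*

When the regularity lies in the outcome regressions, extrapolation is unnecessary.

**Theorem 2.** *Suppose Assumption 1 holds and each $f_t$ either belongs to $\mathscr M$ or has mixed smoothness greater than $1/2$. Then*
$$
\hat\psi_n-\psi=(\mathbb P_n-\mathbb P)\phi+o_{\mathbb P}(n^{-1/2}).
$$

**Proposition 2.** *Under Assumption 1, $\hat\sigma_n^2\to\operatorname{Var}\phi$ in probability.*

Wald intervals therefore have the right asymptotic coverage under either theorem, provided $\operatorname{Var}\phi>0$. The estimators use each covariate only through its ranks. So it suffices that the hypotheses hold after some unknown strictly increasing transformation of each covariate.

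**Comparison to the highly adaptive lasso.** The HAL-based targeted estimator [20] assumes bounded sectional variation of both the regressions and the propensity scores. Undersmoothed HAL estimators [4, 21] fit only one of the two, but their theory still restricts the variation of the other. Theorem 1 needs the restriction on only one side.

Theorem 2 also lies outside the usual $o(n^{-1/4})$ argument. HAR with a fixed penalty is a linear smoother, and linear smoothers cannot beat $n^{-1/4}$ over a variation ball even in one dimension [3].

**Comparison to balancing weights.** For $T=1$, Hirshberg and Wager [6] obtain efficiency with a rough propensity score when the regression lies in a specified Donsker class. Their weights solve a minimax problem over that class. The existence of an efficient estimator in case 1 of Corollary 1 was thus known for $T=1$. For kernel ridge regression, Hirshberg, Maleki and Zubizarreta [5] treat regressions inside the Hilbert space of the kernel. Theorem 2 allows discontinuous regressions, a data-dependent kernel and several time points.

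**Comparison to higher-order influence functions.** For $T=1$, Robins et al. [15] show that no estimator is uniformly $\sqrt n$-consistent over Hölder balls when $\theta+\theta'<p/2$. The bounds in our proof are uniform over Hölder balls, so the threshold in case 4 is optimal for $T=1$.

Higher-order influence functions [14] reach that threshold for $T=1$, and Liu et al. [9] do so without smoothness of the covariate density. Newey and Robins [12] reach it with simpler spline estimators in special cases. For $T>1$, doubly robust theory [10, 16, 22] uses products of estimation rates. With equal exponents this requires $\theta>p/2$, whereas case 4 requires $\theta>p/4$. We know of no earlier estimator that attains case 4 for general $T$, or that covers cases 1, 2 and 4 together for any $T$.

**Ideas in the proofs.** Formula (2) is a generalized jackknife [17], and we owe its use for high-order bias removal to Jiao and Han [7] and Koltchinskii [8]. We write all $T$ regressions, including the random knots, as one system whose coefficients are linear in the empirical measure. The jackknife then turns the expansion of this system into degenerate U-statistics, which never have to be computed.

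A jump has mixed smoothness only $1/2$, so $\mathscr L_2$ bounds just miss cases 1 and 2. We close the gap by proving stability of the population system in $\mathscr L_q$ for $q$ near $2$. This adapts the perturbation argument of Meyers [11] for elliptic equations with rough coefficients.

## 4 Discussion

Replacing the lasso by a ridge penalty costs accuracy in estimating a function with jumps. Under Assumption 1, our results show that it costs nothing to first order in estimating the g-formula. Linearity is in fact an advantage, because it allows the remaining bias to be removed by extrapolation.

The results are asymptotic, with $p$ and $T$ fixed. The remainders contain powers of $\log n$ that grow with $p$, and we have not studied finite-sample behavior. We do not treat penalties chosen by cross-validation, densities that vanish, or the boundary $\gamma+\gamma'=1/2$.

## References

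1. C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.*, 2015.
2. H. Bang and J. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.
3. D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
4. A. Ertefaie, N. Hejazi and M. van der Laan. Nonparametric inverse-probability-weighted estimators based on the highly adaptive lasso. *Biometrics*, 2023.
5. D. Hirshberg, A. Maleki and J. Zubizarreta. Minimax linear estimation of the retargeted mean. Preprint, 2019.
6. D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.
7. J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory*, 2020.
8. V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. Preprint, 2022.
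9. L. Liu, R. Mukherjee, W. Newey and J. Robins. Semiparametric efficient empirical higher order influence function estimators. Preprint, 2017.
10. A. Luedtke, O. Sofrygin, M. van der Laan and M. Carone. Sequential double robustness in right-censored longitudinal models. Preprint, 2017.
11. N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 1963.
12. W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.
13. A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.
14. J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
15. J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
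16. A. Rotnitzky, J. Robins and L. Babino. On the multiply robust estimation of the mean of the g-functional. Preprint, 2017.
17. W. Schucany, H. Gray and D. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.*, 1971.
18. A. Schuler, M. Wang, A. Hagemeister and M. van der Laan. Highly adaptive ridge. arXiv:2410.02680.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
20. M. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.*, 2017.
21. M. van der Laan, D. Benkeser and W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607.
22. M. van der Laan and S. Gruber. Targeted minimum loss based estimation of causal effects of multiple time point interventions. *Int. J. Biostat.*, 2012.

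## Appendix A. The HAR Class in $\mathscr L_q$

The space $\mathcal U$ is the $p$-fold product of $[0,1]$ equipped with Lebesgue measure plus a unit mass at $0$. Accordingly $V=V_1^{\otimes p}$, where $V_1\beta(x)=\beta(0)+\int_0^x\beta$.

### A.1 Proof of Proposition 1

*Part 1.* Polynomials are dense in $\mathscr L_2$ and have the form $V\beta$ with bounded $\beta$.

*Part 2.* Put $\bar\gamma=(\sum_j1/\theta_j)^{-1}$. Let $F_k$ be the continuous tensor-product piecewise polynomial interpolant of $F$, with fixed degree $\lceil\max_j\theta_j\rceil$ and $2^{\lfloor k\bar\gamma/\theta_j\rfloor}$ equal pieces in coordinate $j$. The univariate interpolation operators are uniformly bounded in the supremum norm. Interpolating one coordinate at a time therefore gives $\|F-F_k\|_\infty\le C2^{-k\bar\gamma}$.

The meshes are nested, and the product of the mesh widths is at least $2^{-k}$. By Markov's inequality for polynomials, each sectional derivative of $F_k-F_{k-1}$ is bounded by $C2^{k(1-\bar\gamma)}$. Summing gives $F_k=V\beta$ with $\|\beta\|_2\le C2^{k(1-\gamma)}$. Choose $2^{-k}\asymp\varepsilon$.

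*Part 3.* For $u\in[0,1]$, define the ramps $r_l(x)=\min\{1,\max\{0,1+2^l(x-u)\}\}$ for $l\ge0$, and put $r_{-1}=0$. Then $1(u\le x)=\sum_{l\ge0}(r_l-r_{l-1})(x)$. Write $r_l-r_{l-1}=V_1\beta_l$. For $l\ge1$ this function is bounded by one, supported in $[u-2^{1-l},u]$, and has slope $O(2^l)$.

Taking tensor products writes each orthant indicator as $\sum_{l\in\mathbb N_0^p}V\beta_l$, where
$$
\|V\beta_l\|_q\le C2^{-|l|/q},\qquad \|\beta_l\|_q\le C2^{|l|(1-1/q)},\qquad |l|=\textstyle\sum_jl_j .
$$
The choice $\beta=\sum_{|l|\le\log_2(1/\varepsilon)}\beta_l$ proves the bound for indicators. Integrate it against $dF(u)$ and apply Minkowski's inequality. ∎

### A.2 A Resolvent Bound

On functions on the disjoint union of $(0,1]^p$ and $\mathcal U$, define the skew-adjoint operator
$$
J=\begin{pmatrix}0&V\\-V^\top&0\end{pmatrix}.
$$

**Lemma 1.** *For $\varepsilon<1/2$ and $4/3\le q\le4$,*
$$
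\|(I+\varepsilon^{-1}J)^{-1}\|_{q\to q}\le\{C\log(1/\varepsilon)\}^{4|1/q-1/2|}.
$$

*Proof.* The norm on $\mathscr L_2$ is at most one by skew-adjointness. By duality and Riesz–Thorin interpolation, it suffices to bound $(I\pm\varepsilon^{-1}J)^{-1}$ on $\mathscr L_4$ by $C\log(1/\varepsilon)$.

The operator $V_1$ is compact, and it and its adjoint are injective. A singular pair $V_1\tilde\chi=\chi/\nu$, $V_1^\top\chi=\tilde\chi/\nu$ solves $\chi'=\nu\tilde\chi$ and $\tilde\chi'=-\nu\chi$, with $\tilde\chi(1)=0$ and $\chi(0)=\nu\tilde\chi(0)$. So the orthonormal singular bases are
$$
\chi_i(x)=\varkappa_i\cos\nu_i(1-x),\qquad \tilde\chi_i(x)=\varkappa_i\sin\nu_i(1-x),\qquad i\ge0,
$$
where $\nu_i\in(i\pi,i\pi+\pi/2)$ solves $\nu\tan\nu=1$ and $\varkappa_i^2=2/(1+\sin^2\nu_i)$. They differ uniformly by $O(1/(i+1))$ from $\sqrt2\cos i\pi(1-x)$ and $\sqrt2\sin i\pi(1-x)$.

Let $(\varphi_i)$ and $(\varphi'_i)$ each be either basis. For real $\tau$, put $M_\tau h=\sum_i\nu_i^{-\mathrm i\tau}\langle h,\varphi_i\rangle\varphi'_i$. We claim that $\|M_\tau\|_{4\to4}\le C(1+|\tau|)$.

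- Replacing $\varphi'_i$ by its trigonometric approximation changes $M_\tau h$ by at most $C\|h\|_2$ pointwise, by Cauchy–Schwarz.
- Replacing $\varphi_i$ next changes it by a trigonometric series with coefficients $O(\|h\|_1/(i+1))$. By the Hausdorff–Young inequality, this series has $\mathscr L_4$ norm at most $C\|h\|_1$.
- What remains is a Fourier multiplier applied to an even or odd extension of $h$. The Marcinkiewicz theorem [13, Ch. XV] bounds its $\mathscr L_4$ norm by a constant times the sum of its supremum and its largest variation over a dyadic block. These are $1$ and $O(1+|\tau|)$.

This proves the claim. By Fubini's theorem, $\|M_\tau^{\otimes p}\|_{4\to4}\le C(1+|\tau|)^p$.

In the tensor singular bases, $I-(I\pm\varepsilon^{-1}J)^{-1}$ splits into $2\times2$ blocks. Their entries are $z^2/(1+z^2)$ and $\pm z/(1+z^2)$, where $z=(\varepsilon\prod_j\nu_{i_j})^{-1}\le C/\varepsilon$. Regard an entry as a function of $y=\log z$, and cut it off smoothly beyond $\log(C/\varepsilon)$. The result and its first $p+2$ derivatives have $\mathscr L_1(\mathbb R)$ norm $O(\log(1/\varepsilon))$. So the entry equals $\int k(\tau)z^{\mathrm i\tau}d\tau$, where $\int|k(\tau)|(1+|\tau|)^pd\tau\le C\log(1/\varepsilon)$. The corresponding operator is $\int k(\tau)\varepsilon^{-\mathrm i\tau}M_\tau^{\otimes p}d\tau$, and the bound follows. ∎

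## Appendix B. Proofs of the Efficiency Results

Throughout, Assumption 1 holds and $n$ is large.

### B.1 Sequential HAR as a Linear System

Let *stage $t$* be the disjoint union of the cube $(0,1]^{p_t}$ and its faces $(0,1]^s$, including a separate copy for the full section. Let $\Omega$ be the disjoint union of the stages. A function $g$ on $\Omega$ has parts $g_t$ on the cubes and $g_{t,s}$ on the faces.

Within each stage, $J$ has the kernel $J(x,u)=-J(u,x)=1(u\le x_s)$, for $x$ in the cube and $u$ in face $s$. All its other entries are zero. It acts on signed measures by integration. We identify an absolutely continuous measure with its density.

The *points of* an observation $o$ are $X_t$ in cube $t$ when $A_{t-1}=1$, and $X_{t,s}$ in each face of stage $t$ when $A_t=1$. Assumption 1 gives
$$
\mathbb E\sum_{\omega\in O}|h(\omega)|\le b\|h\|_1. \tag{4}
$$
Define two signed measures and a bilinear form by
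$$
\mathsf e_o(g)=g_1(X_1),\qquad \mathsf y_o(a)=A_T\,a_T(X_T)\,Y,
$$
$$
\mathsf B_o(a,g)=\sum_tA_t\Big[a_t(X_t)\{g_t(X_t)-1(t<T)g_{t+1}(X_{t+1})\}+\sum_sa_{t,s}(X_{t,s})\,g_{t,s}(X_{t,s})\Big].
$$
Write $\mathsf B_og$ for the measure $\mathsf B_o(\cdot,g)$ and $\mathsf B_o^\top a$ for $\mathsf B_o(a,\cdot)$. A subscript $\mathbb Q$ denotes an average over $o\sim\mathbb Q$. No subscript denotes the average under $\mathbb P$.

Let $\mathbb Q$ be the empirical measure of $S$, and let $e_i$ be the residuals in (1) at time $t$. The normal equations are $(N\varepsilon)^2\beta_{i,s}=\sum_{k\in S_t}e_kh_{i,s}(X_{t,k})$. Define $g_{\mathbb Q}$ to be $\hat f_t$ on cube $t$ and $-(N\varepsilon)^{-1}\sum_{k\in S_t}e_k1(u\le X_{t,k,s})$ on face $s$. Then the normal equations give
$$
g_{\mathbb Q}=\varepsilon^{-1}J(\mathsf y_{\mathbb Q}-\mathsf B_{\mathbb Q}g_{\mathbb Q}),\qquad \hat\psi(S)=\mathsf e_{\mathbb Q}(g_{\mathbb Q}). \tag{5}
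$$

Choose $\ell$ with $n^4\le2^\ell<2n^4$. The *rounded kernel* is $J$ with all coordinates rounded up to multiples of $2^{-\ell}$. With probability $1-O(n^{-2})$, rounding creates no ties between different observations. It then changes no comparison between data points, and hence no $\hat\psi(S)$ and none of the quantities in Section 2.2. We may therefore prove the results for the rounded kernel.

### B.2 The Population System

Let $f$ and $\alpha$ equal $f_t$ and $\alpha_t$ on cube $t$ and vanish on the faces. Iterated expectations give
$$
\mathsf Bf=\mathsf y,\qquad \mathsf B^\top\alpha=\mathsf e.
$$
For the second identity, use $\mathbb E[A_t\alpha_tg_t]=\mathbb E[A_{t-1}\alpha_{t-1}g_t]$ with $\alpha_0=1$ and telescope.

As an operator, $\mathsf B=w(I-\mathsf P)$. Here $w\in[1/b,b]$ is the density of $X_t$, or of $X_{t,s}$, on the event $A_t=1$. The operator $\mathsf P$ is zero on the faces and on cube $T$, and otherwise
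$$
(\mathsf Pg)_t=\mathbb E[g_{t+1}(X_{t+1})\mid X_t,A_t=1].
$$
It lowers the stage, and it is bounded on every $\mathscr L_q$ by Jensen's inequality. So $\mathsf B$ and $\mathsf B^{-1}$ are bounded on every $\mathscr L_q$. Define
$$
\mathsf R=(I+\varepsilon^{-1}J\mathsf B)^{-1},\qquad
\mathsf R'=(I-\varepsilon^{-1}J\mathsf B^\top)^{-1},\qquad
G=\varepsilon^{-1}\mathsf RJ.
$$
These operators satisfy
$$
G=(I-\mathsf R)\mathsf B^{-1},\qquad \mathsf R'^\top=\mathsf B\mathsf R\mathsf B^{-1},\qquad G^\top=-\varepsilon^{-1}\mathsf R'J. \tag{6}
$$

**Lemma 2.** *For either kernel, $\mathsf R$, $\mathsf R'$ and $G$ exist and have norm at most $C$ on $\mathscr L_2$. For the unrounded kernel, the same holds on $\mathscr L_q$ when $|1/q-1/2|\le\vartheta$, where $\vartheta=c/\log\log n$.*

*Proof.* Put $\sigma=1-(bw)^{-1}\in[0,1-b^{-2}]$. Then
$$
I+\varepsilon^{-1}Jw=b\{I+(b\varepsilon)^{-1}J-\sigma\}w.
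$$
For either kernel, the inverse of $I+(b\varepsilon)^{-1}J$ has norm at most one on $\mathscr L_2$. For the unrounded kernel and small $c$, Lemma 1 bounds its norm by $1+b^{-2}$ on the stated spaces. Since $(1+b^{-2})(1-b^{-2})<1$, a Neumann series bounds $\mathsf R_0=(I+\varepsilon^{-1}Jw)^{-1}$. Next,
$$
I+\varepsilon^{-1}J\mathsf B=\mathsf R_0^{-1}\{I-(I-\mathsf R_0)\mathsf P\}.
$$
The operator $(I-\mathsf R_0)\mathsf P$ lowers the stage, so $\mathsf R=\sum_{i<T}\{(I-\mathsf R_0)\mathsf P\}^i\mathsf R_0$. Now use (6). ∎

The population solution of (5) is $g=G\mathsf y$. Its adjoint counterpart is $a=G^\top\mathsf e$. Their errors are
$$
\xi=f-g=\mathsf Rf,\qquad \zeta=\alpha-a=\mathsf R'\alpha.
$$
Split them into $\xi^{(t)}=\mathsf Rf_t$ and $\zeta^{(t)}=\mathsf R'\alpha_t$, extending $f_t$ and $\alpha_t$ by zero. The operators $\mathsf R$, $G$ and $\mathsf B_o$ never raise the stage. So $\xi^{(t)}$ is supported on stages at most $t$, and, by (6), $\zeta^{(t)}$ is supported on stages at least $t$.

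Let $\Gamma(\zeta,\xi)$ be the expected sum of the absolute values of the individual products in $\mathsf B_O(\zeta,\xi)$. Hölder's inequality and (4) give $\Gamma(\zeta,\xi)\le C\|\zeta\|_q\|\xi\|_{q'}$ for conjugate exponents.

**Lemma 3.** *For either kernel, $\|\xi\|_2+\|\zeta\|_2\to0$ and $|\psi-\mathsf e(g)|\le\Gamma(\zeta,\xi)$. Under the hypothesis of Theorem 1,*
$$
\Gamma(\zeta,\xi)=o(n^{-1/2}),\qquad \max_{t'\le t}\|\zeta^{(t')}\|_2\|\xi^{(t)}\|_2\lesssim\varepsilon^{1/2}.
$$
*Under the stronger hypothesis of Theorem 2, also $\|\xi\|_2\lesssim\varepsilon^{1/2}$.*

*Proof.* We first bound the bias. Use superscripts $c$ and $k$ for restrictions to the cubes and to the faces. We have $g=\varepsilon^{-1}J\mathsf B\xi$ and $a=-\varepsilon^{-1}J\mathsf B^\top\zeta$, so $a^c=-\varepsilon^{-1}J(w\zeta^k)$. Skew-adjointness gives
$$
\mathsf B(a^c,\xi)=\langle w\zeta^k,g\rangle=-\mathsf B(\zeta^k,\xi).
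$$
Since $\alpha=\zeta^c+a^c$,
$$
\psi-\mathsf e(g)=\mathsf B(\alpha,\xi)=\mathsf B(\zeta^c-\zeta^k,\xi).
$$
The right side is at most $\Gamma(\zeta,\xi)$ in absolute value.

Now take the unrounded kernel. For $F$ on a cube and $\beta$ on its faces, $\mathsf RF=\mathsf R(F-V\beta)+\varepsilon G\beta$. The same holds for $\mathsf R'$ with $-G^\top$ in place of $G$. By Lemma 2,
$$
\|\mathsf RF\|_q+\|\mathsf R'F\|_q\le C\,\mathcal E_q(F,\varepsilon)\qquad\text{when }|1/q-1/2|\le\vartheta. \tag{7}
$$
With Proposition 1, this gives all the claims about $\mathscr L_2$ norms.

By the support properties, $\Gamma(\zeta,\xi)\le\sum_{t'\le t}\Gamma(\zeta^{(t')},\xi^{(t)})$. A pair with $\gamma+\gamma'>1/2$ contributes $O(\varepsilon^{\gamma+\gamma'})=o(n^{-1/2})$. If one member of the pair is in $\mathscr M$, apply (7) to it with $1/q=1/2+\vartheta$. Apply (7) to the other member, which is bounded, with the conjugate exponent. The contribution is
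$$
\lesssim\varepsilon^{1/2+\vartheta}=n^{-1/2}\exp\{O(\sqrt{\log n})-c\log n/\log\log n\},
$$
and so is $o(n^{-1/2})$.

Finally, the two kernels differ on a set of measure $O(n^{-4})$, so the operators differ by $O(n^{-2})$ on $\mathscr L_2$. By the resolvent identity, rounding changes each $\xi^{(t)}$ and $\zeta^{(t)}$ by $O(\varepsilon^{-1}n^{-2})=O(n^{-1})$ in $\mathscr L_2$. This preserves the claims. ∎

### B.3 Concentration

From now on $J$ is the rounded kernel. Let $\mathcal H$ be the space of functions on $\Omega$ that are constant on the dyadic cells of side $2^{-\ell}$. Its dimension is at most $n^C$.

A *level* $l$ consists of one cube or face of $\Omega$ and a depth $l_j\in\{0,\dots,\ell\}$ for each of its coordinates. Its dyadic boxes have volume $v_l=2^{-\sum_jl_j}$. The number of levels is $\lesssim1$. Let $E_l$ be the orthogonal projection onto the span of the indicators of these boxes. Let $D_l$ be the mutually orthogonal tensor Haar projections, so that $E_l=\sum_{l'\le l}D_{l'}$. We use the following norm on $\mathcal H$ and its dual norm on signed measures:
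$$
\|h\|_{\mathcal H}^2=\sum_l\max(1,\varepsilon/v_l)\|D_lh\|_2^2,\qquad
\|\eta\|_*^2=\sum_l\min(1,v_l/\varepsilon)\|D_l\eta\|_2^2 .
$$
Thus $\|\cdot\|_*\le\|\cdot\|_2\le\|\cdot\|_{\mathcal H}$. Since $\|D_l\delta_\omega\|_2^2\le1/v_l$, point masses satisfy
$$
\|\delta_\omega\|_*^2\lesssim\varepsilon^{-1}. \tag{8}
$$
We have $G=\varepsilon^{-1}\mathsf RJ=\varepsilon^{-1}J\mathsf R'^\top$. So $G$ has a kernel that is constant on cells in each argument, and it acts on measures.

**Lemma 4.** *Uniformly in $\eta$, $\|G\eta\|_{\mathcal H}\lesssim\|\eta\|_*$. By duality, the same holds for $G^\top$.*

*Proof.* For rounded scalars, $u\le x$ holds exactly when $u$ and $x$ lie in the same finest cell, or in the left and right halves of some dyadic interval. These events are disjoint. Multiplying over coordinates writes $J$ as a sum of $\lesssim1$ kernels of the form $\pm\sum_i1_{Q_i}(\omega)1_{Q'_i}(\omega')$. In each one, the $Q_i$ are distinct boxes of a level $l$, the $Q'_i$ are distinct boxes of a level $l'$, and all have the same volume $v$. Such a piece $J_0$ satisfies $J_0=E_lJ_0E_{l'}$ and $\|J_0\|_{2\to2}\le v$.

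If $v\le\varepsilon$, then
$$
\|\varepsilon^{-1}J_0\eta\|_{\mathcal H}\le\sqrt{\varepsilon/v}\cdot(v/\varepsilon)\cdot\sqrt{\varepsilon/v}\,\|\eta\|_*=\|\eta\|_* .
$$
Let $J_{\rm f}$ be the sum of these pieces, so that $\|\varepsilon^{-1}J_{\rm f}\eta\|_{\mathcal H}\lesssim\|\eta\|_*$. The rest, $J_{\rm c}=J-J_{\rm f}$, satisfies $J_{\rm c}=\Pi J_{\rm c}\Pi$ with $\Pi=\sum_{v_l>\varepsilon}D_l$. All three norms agree on the range of $\Pi$.

Let $\|\eta\|_*\le1$ and $h=G\eta$. Then $h=G\Pi\eta+\mathsf R\,\varepsilon^{-1}J_{\rm f}(\eta-\Pi\eta)$, so $\|h\|_2\lesssim1$ by Lemma 2. Also
$$
h=\varepsilon^{-1}J_{\rm f}(\eta-\mathsf Bh)+\varepsilon^{-1}J_{\rm c}(\eta-\mathsf Bh).
$$
The first term has $\mathcal H$ norm $\lesssim1$. The second therefore has $\mathscr L_2$ norm $\lesssim1$. It lies in the range of $\Pi$, so this is also its $\mathcal H$ norm. ∎

In particular, $\|g\|_{\mathcal H}+\|a\|_{\mathcal H}\lesssim1$. Define
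$$
\mathsf r_o=\mathsf y_o-\mathsf B_og,\qquad \mathsf l_o=\mathsf e_o-\mathsf B_o^\top a,\qquad \phi_\varepsilon(o)=\mathsf e_o(g)+\mathsf r_o(a).
$$
A bar denotes a centered average, for example $\bar{\mathsf B}=\mathsf B_{\mathbb Q}-\mathsf B$.

**Lemma 5.** *There is a constant $C_0$ such that, with $\rho=e^{-m}(\log n)^{C_0}$, the following holds. Let $\mathbb Q$ be the empirical measure of $N\ge n/(2m)$ IID observations. With probability at least $1-e^{-(\log n)^2}$, each of*
$$
\|G\bar{\mathsf B}\|_{\mathcal H\to\mathcal H},\quad
\|G^\top\bar{\mathsf B}^\top\|_{\mathcal H\to\mathcal H},\quad
\|G\bar{\mathsf r}\|_{\mathcal H},\quad
\|G^\top\bar{\mathsf l}\|_{\mathcal H},\quad
\|\bar{\mathsf l}\|_*,\quad
|(\mathbb Q-\mathbb P)\phi_\varepsilon|
$$
*is at most $\rho$, and $\mathbb Q\sum_{\omega\in O}h(\omega)^2\le C\|h\|_{\mathcal H}^2$ for all $h\in\mathcal H$.*

*Proof.* We use the matrix Bernstein inequality [19, Theorem 1.6]. Suppose $Z_1,\dots,Z_N$ are IID centered matrices with at most $d$ rows and columns, and that $\|Z_1\|$, $\|\mathbb EZ_1Z_1^\top\|$ and $\|\mathbb EZ_1^\top Z_1\|$ are at most $L$. Then their average has norm at least $x\le1$ with probability at most $2d\exp(-3Nx^2/(8L))$.

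Write $\mathsf B_o$ in an orthonormal basis of $\mathcal H$. It is a sum of at most $C$ terms $\pm\delta_\omega\otimes\delta_{\omega'}$, over points of $o$. By (8), its norm is $\lesssim\varepsilon^{-1}$. By (4) and (8),
$$
\mathbb E\|\mathsf B_Oh\|_*^2+\mathbb E\|\mathsf B_O^\top h\|_*^2\lesssim\varepsilon^{-1}\|h\|_2^2 . \tag{9}
$$
So we may take $L\lesssim\varepsilon^{-1}$ and $x=C\sqrt{L/N}\log n\lesssim e^{-m}$. The same argument applies to the form $\sum_{\omega\in o}\delta_\omega\otimes\delta_\omega$ and to the vectors $\mathsf y_o$ and $\mathsf e_o$. The claims follow from Lemma 4 and the bounds on $g$ and $a$. ∎

We call the event in Lemma 5 the *good event*.

### B.4 Proof of Theorem 1

*Step 1: expansion on one subsample.* Put $d=g_{\mathbb Q}-g$. Subtracting the population equation from (5) gives $d=G(\bar{\mathsf r}-\bar{\mathsf B}d)$. Hence $\mathsf e(d)=\bar{\mathsf r}(a)-\bar{\mathsf B}(a,d)$, and
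$$
\hat\psi(S)-\mathsf e(g)=(\mathbb Q-\mathbb P)\phi_\varepsilon+\bar{\mathsf l}(d). \tag{10}
$$
For $r\ge2$, let
$$
\theta_r(o_1,\dots,o_r)=(-1)^r\,\mathsf l_{o_1}\big(G\mathsf B_{o_2}\cdots G\mathsf B_{o_{r-1}}G\mathsf r_{o_r}\big).
$$
Let $\Theta_r$ be $\theta_r$ centered under $\mathbb P$ in each argument, and define
$$
\Phi(S)=(\mathbb Q-\mathbb P)\phi_\varepsilon+\sum_{r=2}^m\mathbb Q^{\otimes r}\Theta_r .
$$
On the good event, $d=\sum_{i\ge0}(-G\bar{\mathsf B})^iG\bar{\mathsf r}$. Therefore
$$
|\hat\psi(S)-\mathsf e(g)-\Phi(S)|\le2\rho^{m+1},\qquad |\Phi(S)|\le2\rho .
$$
On every event, (8) and Lemma 4 give $|\Phi(S)|\le n^{Cm}$. Since $m\log n=o((\log n)^2)$, it follows that $\mathbb E\Phi(S)^2\le C\rho^2$.

*Step 2: averaging.* Each $S^{j,k}$ is unconditionally an IID sample, so all $mn$ good events hold with probability tending to one. Since $\sum_j|c_j|\le2^m$, the remainders of Step 1 contribute at most $(2\rho)^m=n^{-1+o(1)}$ to (2).

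Given the data, the $\Phi(S^{j,k})$ for fixed $j$ are IID. Replacing their averages by their conditional expectations therefore costs $O_{\mathbb P}(2^m\rho\,n^{-1/2})$. This is $o_{\mathbb P}(n^{-1/2})$, because $(2/e)^m$ decays faster than every power of $\log n$. Thus
$$
\bar\psi_n=\mathsf e(g)+\sum_jc_j\,\mathbb E[\Phi(S^{j,1})\mid\text{data}]+o_{\mathbb P}(n^{-1/2}).
$$

*Step 3: extrapolation.* A tuple of $r$ indices with $v$ distinct entries lies in a random subset of size $N$ with probability $(N)_v/(n)_v$, where $(N)_v$ is the falling factorial. Its weight in $\mathbb E[\mathbb Q^{\otimes r}\Theta_r\mid\text{data}]$ is therefore $N^{-r}(N)_v/(n)_v$.

With $N=n'/j$, the factor $N^{-r}(N)_v$ is a polynomial in $j$ of degree at most $m-1$, with constant term $1(v=r)$. For every polynomial $P$ of this degree, $\sum_jc_jP(j)=P(0)$. Hence only tuples of distinct indices survive, and
$$
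\bar\psi_n=\mathsf e(g)+(\mathbb P_n-\mathbb P)\phi_\varepsilon+\sum_{r=2}^m\mathbb U_n\Theta_r+o_{\mathbb P}(n^{-1/2}), \tag{11}
$$
where $\mathbb U_n$ averages over such tuples.

*Step 4: the higher-order terms.* The kernel $\Theta_r$ is degenerate, and centering and symmetrization both contract the second moment. So
$$
\mathbb E(\mathbb U_n\Theta_r)^2\le\binom nr^{-1}\mathbb E\theta_r^2\le(m/n)^r\,\mathbb E\theta_r^2 .
$$
Put $W(o,o')=\sum_{\omega\in o,\,\omega'\in o'}|G(\omega,\omega')|$. By (4), (8) and Lemma 4, there is a $\kappa\lesssim\varepsilon^{-1}$ such that
$$
W\le\kappa,\qquad \sup_o\mathbb EW(o,O)^2\le\kappa,\qquad \sup_o\mathbb EW(O,o)^2\le\kappa .
$$
Split the two end factors of $\theta_r$ as
$$
\mathsf l_o=(\mathsf e_o-\mathsf B_o^\top\alpha)+\sum_{t'}\mathsf B_o^\top\zeta^{(t')},\qquad
\mathsf r_o=(\mathsf y_o-\mathsf B_of)+\sum_t\mathsf B_o\xi^{(t)} .
$$
This splits $\theta_r$ into $(T+1)^2$ terms. Each is at most
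$$
C^r\,L(o_1)\,W(o_1,o_2)\cdots W(o_{r-1},o_r)\,R(o_r)
$$
in absolute value, where $L$ and $R$ are the total variations of the chosen end measures. Both have bounded second moments.

If either end is the part in parentheses, its total variation is bounded. Integrating out the observations one at a time from that end bounds the second moment by $C^r\kappa^{r-1}$.

Otherwise the ends come from $\zeta^{(t')}$ and $\xi^{(t)}$, and the term vanishes unless $t'\le t$. Bound the first $W$ by $\kappa$ and integrate from the left. The second moment is at most $C^r\kappa^r\|\zeta^{(t')}\|_2^2\|\xi^{(t)}\|_2^2$.

Lemma 3 now gives $\mathbb E\theta_r^2\lesssim C^r\kappa^{r-1}$, uniformly in $r$. Since $m\kappa/n\lesssim e^{-2m}$,
$$
\sum_{r=2}^m\{\mathbb E(\mathbb U_n\Theta_r)^2\}^{1/2}\lesssim n^{-1/2}\sum_{r\ge2}(Cm\kappa/n)^{(r-1)/2}\lesssim n^{-1/2}e^{-m}.
$$
The U-statistics in (11) therefore sum to $o_{\mathbb P}(n^{-1/2})$.

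*Step 5: the linear term and the bias.* We have $\phi(o)=\mathsf e_o(f)+\mathsf y_o(\alpha)-\mathsf B_o(\alpha,f)$. Consequently
$$
\phi_\varepsilon(o)-\phi(o)=\{\mathsf B_o(\zeta,f)+\mathsf B_o(\alpha,\xi)-\mathsf e_o(\xi)-\mathsf y_o(\zeta)\}-\mathsf B_o(\zeta,\xi).
$$
The term in braces has $\mathscr L_2(\mathbb P)$ norm at most $C(\|\xi\|_2+\|\zeta\|_2)\to0$. The last term has $\mathscr L_1(\mathbb P)$ norm at most $\Gamma(\zeta,\xi)=o(n^{-1/2})$. By Chebyshev's inequality, Markov's inequality and Lemma 3,
$$
\mathsf e(g)+(\mathbb P_n-\mathbb P)\phi_\varepsilon=\psi+(\mathbb P_n-\mathbb P)\phi+o_{\mathbb P}(n^{-1/2}). \tag{12}
$$
Substituting into (11) proves the theorem. ∎

### B.5 Proofs of Theorem 2 and Proposition 2

Take $\mathbb Q=\mathbb P_n$ and consider the adjoint system
$$
a_n=-\varepsilon^{-1}J(\mathsf e_{\mathbb P_n}-\mathsf B_{\mathbb P_n}^\top a_n).
$$
Eliminating its values on the faces gives the recursion (3). So it has a unique solution, which equals $\hat\alpha_t$ at the points of $S_t$. Its stage $t$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by all the covariates and indicators through time $t$.

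As in Step 1, $d'=a_n-a$ satisfies $d'=G^\top(\bar{\mathsf l}-\bar{\mathsf B}^\top d')$. On the good event, both $\|d\|_{\mathcal H}$ and $\|d'\|_{\mathcal H}$ are at most $2\rho$.

*Proof of Theorem 2.* By (10) and (12), it suffices to show that $\bar{\mathsf l}(d)=o_{\mathbb P}(n^{-1/2})$. The equations for $d$ and $d'$ give $(\bar{\mathsf l}-\bar{\mathsf B}^\top d')(d)=(\bar{\mathsf r}-\bar{\mathsf B}d)(d')$. Hence
$$
\bar{\mathsf l}(d)=\bar{\mathsf r}(d')=(\bar{\mathsf B}\xi)(d')+\sum_t\mathbb P_n\big[A_t\,d'_t(X_t)\{f_{t+1}(X_{t+1})-f_t(X_t)\}\big].
$$
Inequality (9) holds for every $h\in\mathscr L_2$. With Lemma 3 it gives
$$
\mathbb E\|\bar{\mathsf B}\xi\|_*^2\lesssim(n\varepsilon)^{-1}\|\xi\|_2^2\lesssim n^{-1}.
$$
Since $\rho$ decays faster than every power of $\log n$, the first term is $o_{\mathbb P}(n^{-1/2})$.

Given $\mathcal F_t$, the $t$th term of the sum has mean zero and variance at most $4n^{-1}\mathbb P_n[A_td'_t(X_t)^2]$. By Lemma 5, this variance is $O_{\mathbb P}(\rho^2/n)$. The conditional Chebyshev inequality completes the proof. ∎

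*Proof of Proposition 2.* The clipped fits, the $f_t$ and the $\alpha_t$ are all bounded. So at each observation, the estimated value of $\phi$ differs from the true one by at most
$$
C\sum_t\big(A_{t-1}|\hat f_t-f_t|+A_t|\hat\alpha_t-\alpha_t|\big).
$$
Here $\hat f_t-f_t=d_t-\xi_t$ and $\hat\alpha_t-\alpha_t=d'_t-\zeta_t$. The empirical mean squares of $d$ and $d'$ are $O_{\mathbb P}(\rho^2)$ by Lemma 5. Those of $\xi$ and $\zeta$ are $o_{\mathbb P}(1)$ by (4), Lemma 3 and Markov's inequality. So $\hat\sigma_n^2$ differs from the sample variance of $\phi$ by $o_{\mathbb P}(1)$, and the law of large numbers gives the result. ∎
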